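\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Local profile control from the stored energy in a radial tokamak
burn model: the critical heating exponent is two}
\author{Claude}
\date{Autonomous unpublished manuscript}

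\begin{document}
\maketitle

\begin{abstract}
Burn controllers regulate the stored energy of a tokamak plasma, whereas
the fusion power depends on the whole temperature profile. We ask when
the former controls the latter. The plant is a radial heat equation with
constant diffusivity and frozen densities, whose edge loss obeys a dynamic
confinement closure. If the self-heating is positive, nondecreasing and
has growth exponent at most two, then the stored energy determines the
steady state, for every deposition profile of the auxiliary heating. If
the exponent is also at least one, and no flux surface encloses more than
$25$ times its volume share of the auxiliary power, then every steady
state is minimum phase. Near such a state, with the heating strictly
inside its limits, a saturated funnel controller for the stored energy
bounds the temperature error at every radius. No smallness of the
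self-heating relative to the transport is assumed. For uniform deposition
we also treat large perturbations. The exponent two, which is that of the
usual approximation of the deuterium--tritium reactivity, is sharp: for
every larger exponent there are plants for which uniqueness fails, and
steady states at which no controller can hold both the energy and the
profile.
\end{abstract}

%=====================================================================
\section{Introduction}
%=====================================================================

Feedback laws for a burning plasma are usually designed on volume-averaged
models. A bound obtained in this way is useful for the device only if a
plasma with the right average also has the right profile. This paper
proves such an implication for a radial transport model and finds the
growth rate of the fusion heating beyond which it fails.

\subsection{Plant}

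Heat spreads quickly along the nested magnetic flux surfaces of a tokamak
and slowly across them, so that the temperature is a function of one
radial variable \cite{Wes11}. The plasma heats itself through the $\alpha$
particles of the deuterium--tritium (D--T) reaction. In the reactor range
the reactivity is roughly proportional to the square of the temperature,
and a local excess of temperature therefore tends to grow. The auxiliary
heating is deposited with a radial shape that is only roughly known. The
total loss is $E/\tau_E$, where $E$ is the stored energy and the
confinement time $\tau_E$ follows an empirical scaling law.

\subsection{Control objectives}

The input is the auxiliary power and the output is $E$. The objective is
to keep the temperature close to a steady profile at every radius. A
feedback of $E$ cannot see a perturbation in which the core heats up while
the outer plasma cools down. Moreover, it answers additional fusion power
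in one place by withdrawing auxiliary power in another, which might excite
an oscillation. Both effects belong to the \emph{zero dynamics}, the
motion that remains when $E$ is held exactly constant. A steady state is
\emph{minimum phase} if the linearisation of this motion is exponentially
stable.

\subsection{Why structural conditions}

The diffusivity is the least known quantity of the model, and in a burning
plasma self-heating and transport have the same order of magnitude. A
hypothesis that diffusion dominates would thus be hard to justify. Our
conditions on the self-heating concern only its logarithmic derivative.
They are unchanged when the size of the machine, the density or the
diffusivity is multiplied by a constant.

\subsection{Related work}

Zero-dimensional burn control has a long history, see
\cite{ManSta91,SchKrsTyn03}. Graber and Schuster \cite{GraSch24} test such
a controller in one-dimensional simulations. Our starting point is the
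work of Berger \cite{Ber26}, who closes the averaged model by a
differential equation for $\tau_E$ and obtains prescribed bounds on energy
and density by funnel control \cite{IlcRyaSan02}, under a compatibility
assumption on the closed loop. Profile effects are named there as an open
topic. We keep the closure of \cite{Ber26} and resolve its energy balance
in the radius.

Funnel control with infinite-dimensional internal dynamics is developed in
\cite{BerPucSch20}, and for semilinear equations in
\cite{HasHos23,HasWinDoc21}. The property sought there is boundedness of
the internal state, which does not place it near a desired profile. In
\cite{LhaPri21} semilinear heat equations are stabilised by observer-based
feedback under a sufficiently small sector condition. That solutions follow
their averages when diffusion dominates goes back to \cite{ConHofSmo78}.
Holding the integral of a solution fixed does not by itself prevent
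blow-up \cite{BudDolStu93,HuYin95}. We know of no earlier result which
derives stability of a burn profile from regulation of its average under a
condition on the growth exponent.

Several ingredients are classical. The number two is the exponent $1+2/N$
of Fujita \cite{Fuj66} for $N=2$, at which the scaling of the equation
preserves the integral. Related thresholds occur in the nonlocal eigenvalue
problems for spikes of activator--inhibitor systems \cite{WeiWin14}, which
concern power nonlinearities on the whole space and a nonlocal term tied to
the ground state. Generators of dilations are standard test functions for
radial problems \cite{OuyShi99}. The trace estimate on a two-dimensional
subspace is modelled on the volume contraction arguments of \cite{Tem97}.
The treatment of the saturated funnel follows \cite{HopIlcRya10}.

\subsection{Contributions}

All results concern the model of Section~\ref{sec:model}, which has
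constant diffusivity and frozen densities. The \emph{exponent} of a
positive self-heating $f$ is $(T-T_0)f'(T)/f(T)$, where $T_0$ is a fixed
temperature below those of the plasma.
\begin{enumerate}
\item[(I)] If the exponent lies in $[0,2]$, then there is at most one
steady state with a given stored energy, for every deposition profile
(Theorem~\ref{thm:unique}).
\item[(II)] If the exponent lies in $[1,2]$ and the deposition obeys the
peaking bound (P) of Definition~\ref{def:class}, then every steady state is
minimum phase. For small initial errors, energy errors and disturbances,
these three bound the temperature error in the maximum norm, whatever the
controller (Theorem~\ref{thm:main}). A saturated funnel controller turns
this into a local a priori bound (Corollary~\ref{cor:funnel}).
\item[(III)] For uniform deposition, exponents in $[0,2]$ suffice in (II).
In addition, an asymptotic version holds without smallness of the initial
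error, for solutions with nonnegative heating that stay in a compact
temperature range on which the exponent condition holds
(Theorem~\ref{thm:large}).
\item[(IV)] For $f(T)=T^p$ with any $p>2$, the conclusions of (I) and (II)
fail for some deposition profile satisfying (P), and no controller can
repair the failure of (II) (Theorem~\ref{thm:sharp}).
\end{enumerate}

\subsection{Nomenclature}

The variable $\xi\in[0,1]$ is the squared normalised radius, that is, the
enclosed fraction of the volume. On functions of $\xi$ a prime denotes
$\partial_\xi$. We write $\av{z}:=\int_0^1z\dd\xi$, $\av{w,z}:=\av{wz}$ and
$Qz:=z-\av z$. The norms of $\cC:=\cC([0,1])$ and $L^2:=L^2(0,1)$ are
$\|\cdot\|_\infty$ and $\|\cdot\|_2$, and $\cC_0$, $L^2_0$ are the subspaces
with $\av z=0$. We put $\ell(\xi):=\log(1/\xi)$ and $x_+:=\max\{x,0\}$.

%=====================================================================
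\section{Model and structural analysis}\label{sec:model}
%=====================================================================

\subsection{Model equations}

Let $Az:=(\xi z')'$, which is a quarter of the radial Laplacian on the unit
disc. We choose the units of time and energy so that the diffusivity and the
heat capacity drop out, and consider
\begin{subequations}\label{eq:model}
\begin{align}
\partial_tT&=AT+f(T)+u(t)\,b(\xi)+d_2(t,\xi),\label{eq:pde}\\
T'(t,1)&=-P(t),\qquad P:=E/\tau_E,\qquad E:=\av T,\label{eq:edge}\\
T_c\,\dot\tau_E&=d_1(t)\,c_\tau P^{-\alpha_P}-\tau_E.\label{eq:closure}
\end{align}
\end{subequations}
Here $f\in\cC^1((T_0,\infty))$, with $T_0\ge0$, is the $\alpha$ heating net
of radiation, and $u\in L^\infty_{\rm loc}(\R_{\ge0})$ is the auxiliary
power. The function $b$ is a \emph{deposition profile}, by which we mean
\[
b\in\cC^1([0,1]),\qquad b\ge0,\qquad \av b=1;
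\qquad\text{we put } B(\xi):=\int_0^\xi b .
\]
Equation \eqref{eq:closure} is the closure of \cite{Ber26} at fixed
density, with arbitrary $T_c,c_\tau>0$ and $\alpha_P\in(0,1)$. The
disturbances are a positive confinement factor
$d_1\in L^\infty(\R_{\ge0})$ and a heat source
$d_2\in L^\infty(\R_{\ge0};\cC)$, with nominal values $1$ and $0$. Averaging
\eqref{eq:pde} gives
\begin{equation}\label{eq:E}
\dot E=-E/\tau_E+\av{f(T)}+u+\av{d_2}.
\end{equation}
This is the energy balance of \cite{Ber26} with $\av{f(T)}$ in place of
$f(\av T)$. The closure is linear in $\vartheta:=\tau_E^{1-\alpha_P}$:
\begin{equation}\label{eq:theta}
T_c\,\dot\vartheta=(1-\alpha_P)\big(d_1c_\tau E^{-\alpha_P}-\vartheta\big).
\end{equation}

We use the following facts on the Neumann Laplacian, see
\cite[Ch.~2 and 3]{Lun95}. With the domain
$\dom A:=\{z\in\cC^1([0,1])\mid Az\in\cC,\ z'(1)=0\}$, the operator $A$
generates an analytic semigroup on $\cC$ and on $\cC_0$, and has compact
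resolvent. H\"older continuous functions of exponent $1/2$ on the disc
belong to its real interpolation space of order $1/4$. Hence
\begin{equation}\label{eq:smooth}
\|A\ee^{tA}z\|_\infty\le Ct^{-3/4}\|z\|_{\cC^1},\qquad 0<t\le1 .
\end{equation}
A bounded perturbation of $A$ has the same interpolation spaces and also
satisfies \eqref{eq:smooth}. On $L^2_0$ the operator $-A$ is self-adjoint
with eigenvalues $\nu_k=j_{1,k}^2/4$, where $j_{1,1}=3.8317\ldots$,
$j_{1,2}=7.0155\ldots$, and so on, are the positive zeros of the Bessel
function $J_1$. In particular,
\begin{equation}\label{eq:nu}
\nu_1+\nu_2>15.97 .
\end{equation}

A \emph{solution} on $[0,\omega)$ consists of a continuous map
$T:[0,\omega)\to\cC$ with $T>T_0$ and a locally absolutely continuous
$\tau_E>0$, such that \eqref{eq:closure} holds almost everywhere and
\begin{equation}\label{eq:weak}
\tfrac{\mathrm d}{\mathrm dt}\av{T,z}=\av{T,Az}-Pz(1)+\av{f(T)+ub+d_2,z}
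\qquad\text{for all }z\in\dom A
\end{equation}
holds in integrated form. Since $-z(1)=\av{\xi,Az}-\av z$, this is
equivalent to
\[
T(t)=\ee^{tA}T(0)+\int_0^t\Big(P\,A\ee^{(t-t')A}\xi
+\ee^{(t-t')A}\big(f(T)+ub+d_2-P\big)\Big)\dd t' .
\]
By \eqref{eq:smooth} and the contraction principle there is a unique
maximal solution, also under a feedback that is locally Lipschitz in $E$.

A \emph{steady state} $(\bar T,\bar\tau,\bar u)$ is a constant solution with
nominal disturbances and $\bar u\ge0$. Then $\bar T\in\cC^2([0,1])$ and
\begin{equation}\label{eq:steady}
-A\bar T=f(\bar T)+\bar ub,\qquad
\bar P=\av{f(\bar T)}+\bar u=\bar E/\bar\tau,\qquad
\bar\tau^{1-\alpha_P}=c_\tau\bar E^{-\alpha_P}.
\end{equation}

\subsection{Internal dynamics}

Fix a steady state and put $c:=f'(\bar T)$. Along a solution define
\begin{gather*}
e:=E-\bar E,\qquad \eta:=T-\bar T-eb,\qquad N:=f(T)-f(\bar T)+d_2,\\
m:=Q\big(eb+(P-\bar P)v\big),\qquad\text{where }
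v(\xi):=\int_0^\xi\frac{B(\sigma)}{\sigma}\dd\sigma .
\end{gather*}
Then $\eta(t),m(t)\in\cC_0$ and $v\in\cC^1([0,1])$. Let $\Pi w:=w-\av wb$.
For any deposition profile $\beta$ define, on $\cC_0$ or on $L^2_0$,
\[
\cA_\beta w:=Aw+cw-\av{cw}\beta .
\]
Both realisations have compact resolvent. They have the same eigenvalues,
because $H^2$ functions on the disc are continuous. The adjoint in $L^2_0$
is
\begin{equation}\label{eq:adjoint}
\cA_\beta^*z=Az+Q\big(c\,(z-\av{\beta,z})\big).
\end{equation}

\begin{proposition}\label{prop:struct}
\begin{enumerate}
\item[(i)] Every solution satisfies $\dot e=u-\bar u+\av N-(P-\bar P)$ and
\begin{equation}\label{eq:eta}
\eta(t)=\ee^{tA}\eta(0)+\int_0^t\Big(A\ee^{(t-t')A}m(t')
+\ee^{(t-t')A}\Pi N(t')\Big)\dd t' .
\end{equation}
The same formula holds with $\cA_b$ and $N-c(\eta+m)$ in place of $A$ and
$N$.
\item[(ii)] A number $s\in\mathbb C$ is an eigenvalue of $\cA_\beta$ if and
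only if there is a complex-valued $z\in\dom A\setminus\{0\}$ such that
$Az+(c-s)z$ is constant and $\av{\beta,z}=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The equation for $e$ follows from \eqref{eq:E} and \eqref{eq:steady}.
For $z\in\dom A$ we have $\av{v,Az}=-\av{B,z'}=\av{b,z}-z(1)$. Subtract from
\eqref{eq:weak} its steady version and $\dot e\av{b,z}$. This gives
\[
\tfrac{\mathrm d}{\mathrm dt}\av{\eta,z}=\av{\eta+m,Az}+\av{\Pi N,z}
=\av{\eta+m,\cA_b^*Qz}+\av{\Pi(N-c(\eta+m)),z},
\]
and variation of constants yields both formulas.

(ii) The real operators $\cA_\beta$ and $\cA_\beta^*$ have the same
eigenvalues. The map $z\mapsto z-\av{\beta,z}$ is a bijection from $L^2_0$
onto the functions orthogonal to $\beta$, with inverse $Q$. The claim thus
follows from \eqref{eq:adjoint}.
\end{proof}

The input does not appear in \eqref{eq:theta} or \eqref{eq:eta}. So the
plant has relative degree one, and $(\eta,\tau_E)$ is its internal state.
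For $e\equiv0$, $\tau_E\equiv\bar\tau$ and nominal disturbances we obtain
the zero dynamics
\begin{equation}\label{eq:zero}
\dot\eta=A\eta+\Pi\big(f(\bar T+\eta)-f(\bar T)\big),
\end{equation}
whose linearisation at $0$ is $\cA_b$.

The following functions will be used throughout. For a continuous $c$ on
$[0,R]$ let $\Phi,\Psi\in\cC^1([0,R])$ be the solutions of
\[
A\Phi+c\Phi=0,\quad\Phi(0)=1,\qquad\qquad A\Psi+c\Psi=1,\quad\Psi(0)=0 .
\]
They exist and are unique, since for $z\in\cC^1$ the equation $Az=g$ is the
Volterra equation $z(\xi)=z(0)+\int_0^\xi\log(\xi/\sigma)g(\sigma)\dd\sigma$.
Every $\cC^1$ solution of $Az+cz=\text{const}$ is a linear combination of
$\Phi$ and $\Psi$. For $r\in[0,R]$ put $Z_r:=\Psi'(r)\Phi-\Phi'(r)\Psi$. As
$(\xi(\Phi\Psi'-\Psi\Phi'))'=\Phi$, we have
\begin{equation}\label{eq:Z}
AZ_r+cZ_r=-\Phi'(r),\quad Z_r'(r)=0,\quad Z_r(0)=\Psi'(r),\quad
rZ_r(r)=\int_0^r\Phi .
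\end{equation}

%=====================================================================
\section{System class}\label{sec:class}
%=====================================================================

\begin{definition}\label{def:class}
For an interval $I\subseteq(T_0,\infty)$ we consider the conditions
\begin{enumerate}
\item[(F1)] $f(T)>0$ and $0\le(T-T_0)f'(T)\le2f(T)$ for all $T\in I$;
\item[(F2)] $(T-T_0)f'(T)\ge f(T)$ for all $T\in I$.
\end{enumerate}
For a deposition profile we consider the condition
\begin{enumerate}
\item[(P)] $B(\xi)\le25\,\xi$ for all $\xi\in[0,1]$.
\end{enumerate}
\end{definition}

Condition (P) restricts only the power deposited within a fifth of the minor
radius. It admits central densities of up to $25$ times the mean, and
arbitrarily narrow rings further out.

\begin{remark}[The D--T plasma]\label{rem:DT}
The powers $a_1T^p$ with $a_1>0$ and $1\le p\le2$ satisfy (F1) and (F2) with
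$T_0=0$. The usual approximation of $\alpha$ heating minus bremsstrahlung is
$f(T)=a_1T^2-a_2\sqrt T$ with $a_1,a_2>0$ \cite{Wes11}. It satisfies both
conditions on $(T_0,\infty)$, where $T_0$ is its positive zero. Indeed, (F2)
holds by convexity, and after scaling to $a_1=a_2=T_0=1$,
\[
2f(T)-(T-1)f'(T)=2T-\tfrac32T^{1/2}-\tfrac12T^{-1/2}\ge0\qquad\text{for }T\ge1 .
\]
\end{remark}

In arguments that use only the first equation of \eqref{eq:steady} we
replace $T$ by $T-T_0$, and thus assume $T_0=0$.

\subsection{A positivity lemma}

The next lemma contains the role of the exponent two. It makes
$\av{\beta,Z_1}$ positive for all deposition profiles $\beta$ at once.

\begin{lemma}[Positivity]\label{lem:pos}
Let $T_0=0$, $R\in(0,1]$ and $u\ge0$. Let $T\in\cC^2([0,R])$ solve
$-AT=f(T)+ub$, with $T>0$ on $[0,R)$. Suppose that $f$ is $\cC^1$ on
$T([0,R])$ and satisfies {\rm(F1)} on $T([0,R))$. If $T(R)=0$, suppose in
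addition that $Tf'(T)\not\equiv2f(T)$ on $[0,R]$. Then, for $c=f'(T)$ and
every $r\in(0,R]$,
\[
\Psi'(r)>0\qquad\text{and}\qquad Z_r>0\ \text{ on }[0,r].
\]
In particular, every $\cC^1$ solution of $Az+cz=\text{\rm const}$ with
$z'(r)=0$ is a multiple of $Z_r$.
\end{lemma}

\begin{proof}
Put $\varphi:=f(T)$, $F(\xi):=\int_0^\xi\varphi$ and $S:=-\xi T'=F+uB$. Then
$c\ge0$, and $S\ge F>0$ on $(0,R]$.

\emph{Step 1 (an integral bound for $c$).} We have
$-\xi\varphi'=cS\ge cF$. Let $y:=\xi\varphi/F$, which is nonnegative and
extends continuously by $y(0)=1$. Then
\[
\xi c\le-\xi^2\varphi'/F=1-(1-y)^2-(\xi y)' .
\]
Either $y(r)>0$ or $y\not\equiv1$ on $[0,r]$. In both cases integration
gives
\begin{equation}\label{eq:cint}
\int_0^r\xi c\dd\xi<r\qquad\text{for all }r\in(0,R].
\end{equation}

\emph{Step 2 ($\Psi'>0$).} We have $\xi\Psi'=\xi-\int_0^\xi c\Psi$ and
$\Psi'(0)=1$. If $\Psi'>0$ on $[0,r)$, then $\Psi\ge0$ there, hence
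$\Psi'\le1$ and $\Psi\le\xi$. By \eqref{eq:cint},
$r\Psi'(r)\ge r-\int_0^r\xi c>0$. So $\Psi'$ has no zero. This also proves the
last assertion of the lemma.

\emph{Step 3 (continuation in $r$).} We show the stronger statement that
$Y_r:=Z_r-\xi Z_r'$ is positive on $[0,r]$. It implies $Z_r>0$, because
$(Z_r/\xi)'=-Y_r/\xi^2$, $Z_r(r)=Y_r(r)$ and $Z_r(0)=Y_r(0)$.

The function $r\mapsto\min_{[0,r]}Y_r$ is continuous and equals $1$ at $r=0$.
Suppose that it has a zero, let $r$ be the first one, and write $Z=Z_r$,
$Y=Y_r$, $\gamma=-\Phi'(r)$. Then $Y\ge0$, so $Z/\xi$ is nonincreasing and
$Z\ge0$ on $[0,r]$. Let $Y(\xi_1)=0$. By Step~2, $Y(0)=\Psi'(r)>0$, so
$\xi_1>0$. Put $\kappa:=Z(\xi_1)/\xi_1=Z'(\xi_1)\ge0$. Integrating
$AZ+cZ=\gamma$ over $[0,\xi_1]$ shows that $\gamma\ge\kappa$. On $[\xi_1,r]$
we have $Z\le\kappa\xi$, and integration over this interval gives
\[
0=rZ'(r)=\xi_1\kappa+\gamma(r-\xi_1)-\int_{\xi_1}^rcZ
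\ \ge\ \kappa\Big(r-\int_0^r\xi c\Big).
\]
By \eqref{eq:cint}, $\kappa=0$. Therefore $Z(r)=Z'(r)=0$. Moreover
$\gamma>0$, since $\gamma=0$ would force $Z\equiv0$, whereas $Z(0)>0$.

\emph{Step 4 (dilation).} Let $\chi:=(\xi T)'=T-S$. This is the derivative at
$\lambda=1$ of the dilation $\lambda T(\lambda\xi)$, which preserves the
energy. With $g:=\varphi+ub$ we have $A\chi=-2g-\xi g'$ and
$\xi g'=-cS+u\xi b'$. Hence
\[
A\chi+c\chi=-\big(2f(T)-Tf'(T)\big)-u\big(b+(\xi b)'\big).
\]
Multiply by $Z$ and integrate by parts over $[0,r]$. All boundary terms
vanish, and $\int_0^r\chi=rT(r)$. We obtain
\[
\gamma\,rT(r)+\int_0^rZ\big(2f(T)-Tf'(T)\big)+u\int_0^rbY=0 .
\]
Each of the three terms is nonnegative, so each is zero. The first gives
$T(r)=0$, and hence $r=R$. Since $\gamma>0$, the function $Z$ vanishes on no
interval, and the second term gives $Tf'(T)\equiv2f(T)$ on $[0,R]$. This
case was excluded.
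\end{proof}

\subsection{The stored energy determines the steady state}

\begin{theorem}\label{thm:unique}
Let $b$ be any deposition profile, and let $f$ satisfy {\rm(F1)} on a compact
interval $I\subset(T_0,\infty)$. Then two steady states of \eqref{eq:model}
with temperatures in $I$ and with the same stored energy coincide.
\end{theorem}

\begin{proof}
By \eqref{eq:steady} the two states have the same $\bar\tau$ and the same
$\bar P$. From here on let $T_0=0$.

\emph{Step 1 (shooting).} We redefine $f$ outside $I$. Extend $Tf'(T)/f(T)$
from $I$ to a continuous function $(0,\infty)\to[0,2]$ that equals $3/2$ near
$0$ and vanishes for large $T$. Recover $f$ by integration, and put $f=0$ on
$(-\infty,0]$. Then $f\in\cC^1(\R)$ is bounded and Lipschitz, and satisfies
(F1) on $(0,\infty)$.

For $a>0$ and $u\ge0$ let $T$ solve $-AT=f(T)+ub$ on $[0,1]$ with $T(0)=a$.
It is strictly decreasing and depends on $(a,u)$ in a $\cC^1$ manner. Let $R$
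be its zero if it has one, and $R:=1$ otherwise. Since $\{T=0\}$ is a null
set, the functions
\[
\cE(a,u):=\av{T_+},\qquad \cP(a,u):=\av{f(T)}+u
\]
are $\cC^1$. It suffices to show that $(\cE,\cP)$ is injective.

\emph{Step 2 (the Jacobian).} Let $c=f'(T)$, $Z=Z_R$ and $\gamma=-\Phi'(R)$.
We have $\partial_aT=\Phi$, and $w:=\partial_uT$ solves $Aw+cw=-b$. Since
$c=0$ on $(R,1]$, integration of these equations and \eqref{eq:Z} give
\[
\partial_a\cE=RZ(R),\quad \partial_a\cP=R\gamma,\quad
\partial_u\cE=\int_0^Rw,\quad \partial_u\cP=1-B(R)-Rw'(R).
\]
Green's formula for $w$ and $Z$ reads
$RZ(R)w'(R)=-\int_0^RbZ-\gamma\int_0^Rw$. Therefore
\begin{equation}\label{eq:jac}
\det\frac{\partial(\cE,\cP)}{\partial(a,u)}
=R\Big(\int_0^RbZ_R+\big(1-B(R)\big)Z_R(R)\Big).
\end{equation}
The derivation of \eqref{eq:jac} did not use the upper bound in (F1).

\emph{Step 3 (injectivity).} Lemma~\ref{lem:pos} applies on $[0,R]$. So
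$\partial_a\cE$ and the determinant \eqref{eq:jac} are positive. For fixed
$u$ we have $\cE\to0$ as $a\to0$, and $\cE\to\infty$ as $a\to\infty$ because
$f$ is bounded. Hence every level set of $\cE$ is the graph of a function
$a(u)$, which is continuous on $[0,\infty)$ and $\cC^1$ on $(0,\infty)$. The
derivative of $\cP$ along this graph is \eqref{eq:jac} divided by
$\partial_a\cE$. Thus $\cP$ is strictly increasing along it.
\end{proof}

%=====================================================================
\section{Controller and main result}\label{sec:main}
%=====================================================================

Throughout this section we fix a steady state and put $c=f'(\bar T)$.
Lemma~\ref{lem:pos} excludes the eigenvalue $0$ of $\cA_b$. In general this
operator is not self-adjoint, so oscillatory instabilities must be excluded
separately.

\subsection{Three preliminary lemmas}

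We first show that the existence of a steady state with $\bar u\ge0$ already
limits the local growth rate $c$.

\begin{lemma}[Universal envelope]\label{lem:env}
If {\rm(F1)} and {\rm(F2)} hold on the range of $\bar T$, then
\[
0\le c(\xi)\le
\begin{cases}
3.12,&1/2\le\xi\le1,\\
3.56,&1/4\le\xi<1/2,\\
4.22,&1/8\le\xi<1/4,\\
4.98+0.8\,(\ell(\xi)-2\pi)_+,&0<\xi<1/8 .
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $T_0=0$, $T:=\bar T$ and $V:=f(T)/T$. Then $0\le c\le2V$ and $-AT\ge VT$.
The profile $T$ is decreasing. Thus $V$ is nonincreasing by (F2), and $V/T$
is nondecreasing by (F1). The flux $S=-\xi T'$ is increasing, so $T\ge S\ell$,
which says that $T/\ell$ is nondecreasing. Together these give
\begin{equation}\label{eq:V}
V(\sigma)\ge V(\xi)\min\{1,\ell(\sigma)/\ell(\xi)\}
\qquad\text{for all }\sigma,\xi\in(0,1).
\end{equation}

\emph{Step 1 (away from the axis).} Let $\zeta:=1-\xi$. Multiply $-AT\ge VT$
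by $\zeta^2/T$ and use $T'(\zeta^2/T)'\le(\zeta')^2$. This gives
$\int_0^1V\zeta^2\le\int_0^1\xi(\zeta')^2=1/2$. Furthermore,
\[
\int_0^1\min\{\ell(\sigma),\ell(\xi)\}(1-\sigma)^2\dd\sigma
=\int_\xi^1\Big(1-\sigma+\frac{\sigma^2}3\Big)\dd\sigma
=\frac13\Big(\zeta+\frac{\zeta^2}2+\frac{\zeta^3}3\Big).
\]
With \eqref{eq:V} we find
$2V(\xi)\le3\ell(\xi)/(\zeta+\zeta^2/2+\zeta^3/3)$. At $\xi=1/2$, $1/4$ and
$1/8$ the right-hand side equals $3.119\ldots$, $3.548\ldots$ and
$4.211\ldots$ As $V$ is nonincreasing, the first three bounds follow.

\emph{Step 2 (near the axis).} Let $\xi_0:=\ee^{-2\pi}$, $k:=V(\xi_0)/(2\pi)$
and $U:=V(\xi_0)\,T/T(\xi_0)$. On $[\xi_0,1]$ we have $V\ge U$, hence
$-AU\ge U^2$. We use $\ell\in[0,2\pi]$ as the variable, in which
$A=\ee^{\ell}\partial_\ell^2$. The function $\tilde U:=U-k\ell$ is concave,
positive at $\ell=0$ and zero at $\ell=2\pi$. It satisfies
\[
-\partial_\ell^2\tilde U\ge\ee^{-\ell}(k\ell+\tilde U)^2\ge4k\,\ell\ee^{-\ell}\,\tilde U .
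\]
Multiply by $\sin^2(\ell/2)/\tilde U$ and integrate by parts as in Step~1. The
boundary terms vanish, because $\tilde U$ is bounded below by a positive
multiple of $2\pi-\ell$. We get
\[
\frac\pi4\ge4k\int_0^{2\pi}\ell\ee^{-\ell}\sin^2(\ell/2)\dd\ell
=2k\big(1-(1+\pi)\ee^{-2\pi}\big),
\]
so $k<0.396$. By \eqref{eq:V} with $\sigma=\xi_0$, we have
$c\le2V\le2k\max\{2\pi,\ell\}$. This gives the last bound.
\end{proof}

\begin{lemma}[No oscillatory instability]\label{lem:osc}
Let $c$ obey the bounds of Lemma~\ref{lem:env}, and let the deposition
profile $\beta$ satisfy {\rm(P)}. Then $\cA_\beta$ has no nonreal eigenvalue
with nonnegative real part.
\end{lemma}

\begin{proof}
In this proof $B(\xi)=\int_0^\xi\beta$. Put $c_0:=1.56$ and
\[
G(\xi):=\int_0^1\big(B(\sigma)-\mathbf 1_{\sigma>\xi}\big)^2\frac{\dd\sigma}{\sigma},
\qquad J:=\int_0^1(c-c_0)^2G\dd\xi .
\]

\emph{Step 1 (such an eigenvalue forces $J>10.33$).} Let $s$ be a nonreal
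eigenvalue of $\cA_\beta^*$ with $\operatorname{Re}s\ge0$. The real and
imaginary parts of an eigenfunction span a two-dimensional invariant subspace
of $\dom A\cap\cC_0$. On it $\cA_\beta^*$ has trace $2\operatorname{Re}s\ge0$.
Choose a basis $z_1,z_2$ of this subspace that is orthonormal for the inner
product $\av{\xi w',z'}=\av{w,-Az}$. Put
\[
\tilde z_i:=z_i-\av{\beta,z_i},\qquad X:=\|Az_1\|_2^2+\|Az_2\|_2^2 .
\]
Expansion in the eigenfunctions of $A$ gives $X=\sum_k\nu_kp_k$ with
$0\le p_k\le1$ and $\sum_kp_k=2$. Hence $X\ge\nu_1+\nu_2$. Next,
\[
\tilde z_i(\xi)=\int_0^1\big(B(\sigma)-\mathbf 1_{\sigma>\xi}\big)z_i'(\sigma)\dd\sigma ,
\]
and the functions $\sqrt\sigma\,z_i'(\sigma)$ are orthonormal in $L^2$. So
Bessel's inequality gives $\tilde z_1^2+\tilde z_2^2\le G$. By
\eqref{eq:adjoint} and the Cauchy--Schwarz inequality, the trace satisfies
\[
0\le\sum_{i=1}^2\av{\cA_\beta^*z_i,-Az_i}
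=-X+2c_0+\sum_{i=1}^2\av{(c-c_0)\tilde z_i,-Az_i}
\le-X+2c_0+\sqrt{JX}.
\]
With \eqref{eq:nu} it follows that
$J\ge(X-3.12)^2/X\ge12.85^2/15.97>10.33$.

\emph{Step 2 (a majorant).} Let $q$ be the step function with values $11.7$,
$7.08$, $4$ and $2.44$ on $(0,\frac18)$, $[\frac18,\frac14)$,
$[\frac14,\frac12)$ and $[\frac12,1]$, respectively. With
$x:=(\ell-2\pi)_+$, the bounds on $c$ give
\[
(c-c_0)^2\le q+5.5x+0.64x^2 .
\]
Where $x>0$, condition (P) yields $G\le\ell+(25\xi)^2/2\le x+6.3$. So the
terms containing $x$ contribute to $J$ at most
\[
\ee^{-2\pi}\int_0^\infty(5.5x+0.64x^2)(x+6.3)\ee^{-x}\dd x
=57.554\,\ee^{-2\pi}<0.11 .
\]

\emph{Step 3 ($J<10.19$).} Let $W(\sigma):=\int_0^\sigma q$. Then
\[
W_1:=W(1)=4.5675,\qquad
J_0:=\int_0^1\frac{W}{\sigma}\dd\sigma=W_1+4.0525\log2=7.3764\ldots,
\]
and Fubini's theorem gives
\[
\int_0^1qG\dd\xi=J_0+\int_0^1B\,(W_1B-2W)\frac{\dd\sigma}\sigma .
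\]
On $(0,\frac1{25})$ we have $W=11.7\sigma$ and $0\le B\le25\sigma$. This
interval therefore contributes at most $(25W_1-23.4)/50<1.816$ to the last
integral. On $(\frac1{25},1)$ we use $B^2\le B$. There the function $W_1-2W$
changes sign once, from positive to negative, say at $\sigma_*$, and $B$ is
nondecreasing. So this interval contributes at most
\[
B(\sigma_*)\int_{1/25}^1(W_1-2W)\frac{\dd\sigma}\sigma
=B(\sigma_*)\big(W_1\log25-2J_0+0.936\big)<0.886 .
\]
Altogether $J<7.377+1.816+0.886+0.11<10.19$, which contradicts Step~1.
\end{proof}

\begin{lemma}[Minimum phase]\label{lem:mp}
Let {\rm(F1)} hold on the range of $\bar T$. Suppose that either $b\equiv1$,
or {\rm(F2)} holds on that range and $b$ satisfies {\rm(P)}. Then all
eigenvalues of $\cA_b$ have negative real part.
\end{lemma}

\begin{proof}
\emph{Step 1 (uniform deposition).} For $r\in[0,1]$ let $\Lambda(r)$ be the
largest eigenvalue of the self-adjoint operator
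$w\mapsto Aw+rQ(c(r\,\cdot)w)$ on $L^2_0$. It is continuous in $r$, and
$\Lambda(0)=-\nu_1<0$. Suppose that $\Lambda(r)=0$, with eigenfunction $w$.
Then $z:=w(\cdot/r)$ solves $Az+cz=\text{const}$ on $[0,r]$, with $z'(r)=0$
and $\int_0^rz=0$. This contradicts Lemma~\ref{lem:pos}. Hence
$\Lambda(1)<0$, which is the claim for $\cA_\beta$ with $\beta\equiv1$.

\emph{Step 2 (general deposition).} Keep $c$ fixed and let
$\beta_\theta:=1-\theta+\theta b$ for $\theta\in[0,1]$. Each $\beta_\theta$ is
a deposition profile satisfying (P). By Lemma~\ref{lem:pos},
$\av{\beta_\theta,Z_1}>0$, so $0$ is not an eigenvalue of
$\cA_{\beta_\theta}$ by Proposition~\ref{prop:struct}\,(ii). By
Lemma~\ref{lem:osc}, no other point of the imaginary axis is an eigenvalue.
The operators $\cA_{\beta_\theta}-A$ are bounded and depend continuously on
$\theta$ in norm. Hence the eigenvalues in the right half-plane stay in a
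bounded set, and their total multiplicity does not depend on $\theta$. By
Step~1 it is zero.
\end{proof}

\subsection{Main result}

For a solution we measure the initial error, and the energy error together
with the disturbances, by
\[
\rho_0:=\|T(0)-\bar T\|_\infty+|\tau_E(0)-\bar\tau|,\qquad
\rho(t):=|e(t)|+|d_1(t)-1|+\|d_2(t)\|_\infty .
\]

\begin{theorem}\label{thm:main}
Let $(\bar T,\bar\tau,\bar u)$ be any steady state of \eqref{eq:model} such
that {\rm(F1)} holds on the range of $\bar T$. Suppose that either
$b\equiv1$, or {\rm(F2)} holds on that range and $b$ satisfies {\rm(P)}. Then
the steady state is minimum phase, and there are $\delta,\lambda,C>0$ with the
following property. For every input $u$, every solution on $[0,\omega)$ with
$\rho_0\le\delta$ and $\rho\le\delta$ almost everywhere satisfies, for all
$t\in(0,\omega)$,
\begin{equation}\label{eq:main}
\|T(t)-\bar T\|_\infty+|\tau_E(t)-\bar\tau|
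\le C\Big(\ee^{-\lambda t}\rho_0+\esssup_{0\le t'\le t}\ee^{-\lambda(t-t')}\rho(t')\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1 (linear estimates).} The operator $\cA_b$ generates an analytic
semigroup on $\cC_0$ and has compact resolvent. By Lemma~\ref{lem:mp} the
semigroup is exponentially stable, so the steady state is minimum phase.
Together with \eqref{eq:smooth}, this gives
$\lambda\in(0,(1-\alpha_P)/T_c)$ such that, for all $t>0$,
\begin{equation}\label{eq:decay}
\|\ee^{t\cA_b}\|\le C\ee^{-2\lambda t},\qquad
\|\cA_b\ee^{t\cA_b}z\|_\infty\le C(1+t^{-3/4})\ee^{-2\lambda t}\|z\|_{\cC^1}.
\end{equation}
Here and below $C$ denotes constants depending only on the plant and the
steady state.

\emph{Step 2 (the closure).} Let $M(t)$ be the bracket in \eqref{eq:main}.
Then $M\le2\delta$, and $\ee^{\lambda t}M(t)$ is nondecreasing. For small
$\delta$, variation of constants in \eqref{eq:theta} gives
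$|\tau_E-\bar\tau|\le CM$. Consequently
\[
|e|+|P-\bar P|+\|m\|_{\cC^1}\le CM .
\]

\emph{Step 3 (the profile).} Let $\varepsilon\in(0,1)$. Since $f$ is $\cC^1$,
there is $\delta_1>0$ such that, almost everywhere,
\[
\|T-\bar T\|_\infty\le\delta_1\quad\Longrightarrow\quad
\|N-c(\eta+m)\|_\infty\le\varepsilon\|\eta\|_\infty+CM .
\]
Suppose that $\|T-\bar T\|_\infty\le\delta_1$ on $[0,t]$. The second formula
of Proposition~\ref{prop:struct}\,(i) and \eqref{eq:decay} give
\[
\sup_{t'\le t}\ee^{\lambda t'}\|\eta(t')\|_\infty
\le C\ee^{\lambda t}M(t)+C\varepsilon\sup_{t'\le t}\ee^{\lambda t'}\|\eta(t')\|_\infty ,
\]
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so that
$C\varepsilon\le1/2$. Then $\|\eta(t)\|_\infty\le CM(t)$, and therefore
$\|T(t)-\bar T\|_\infty\le CM(t)\le2C\delta$. Finally choose $\delta<\delta_1$
with $2C\delta<\delta_1$. By continuity, $\|T-\bar T\|_\infty$ never reaches
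$\delta_1$, and \eqref{eq:main} follows.
\end{proof}

The theorem assumes nothing about the stability of the uncontrolled plasma,
and nothing about how $u$ is generated. In particular, a small bound on the
energy error achieved under amplitude and rate limits, as in \cite{Ber26}, is
passed on to the temperature at every radius and to the total self-heating
$\av{f(T)}$.

\subsection{The controller}

Under the constraint $0\le u\le u_{\max}$ such a bound is enforced by the
funnel controller
\begin{equation}\label{eq:controller}
u(t)=\sat\Big(u^0-\frac{e(t)}{1-e(t)^2/\psi(t)^2}\Big),\qquad
\sat(x):=\min\{x_+,u_{\max}\}.
\end{equation}
Here $u^0\in[0,u_{\max}]$ is arbitrary, and the funnel boundary
$\psi\in W^{1,\infty}(\R_{\ge0})$ satisfies $\inf\psi>0$. The law uses none of
$f$, $b$, $\bar T$, $\bar u$ or the closure.

\begin{corollary}\label{cor:funnel}
Under the hypotheses of Theorem~\ref{thm:main}, let
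$\mu:=\min\{\bar u,u_{\max}-\bar u\}>0$. There is $\delta_*>0$ such that the
following holds. Suppose that
\[
\rho_0\le\delta_*,\qquad |e(0)|<\psi(0),\qquad
\psi+|d_1-1|+\|d_2\|_\infty\le\delta_*\ \text{ and }\ |\dot\psi|\le\mu/2
\ \text{ a.e.}
\]
Then \eqref{eq:model}, \eqref{eq:controller} has a unique global solution. It
satisfies $|e|\le\psi-\varepsilon$ for some $\varepsilon>0$, and
\eqref{eq:main} holds with $\psi$ in place of $|e|$ in the definition of
$\rho$.
\end{corollary}

\begin{proof}
Consider the maximal solution in the region $|e|<\psi$, and let
$\delta_*\le\delta$. Theorem~\ref{thm:main} applies to it. For small
$\delta_*$ it shows that $T-T_0$ and $\tau_E$ are bounded and bounded away
from zero, and that $|\av N-(P-\bar P)|\le\mu/2$.

Choose $0<\varepsilon<\min\{\inf\psi,\psi(0)-|e(0)|\}$ so small that
$|e|/(1-e^2/\psi^2)\ge u_{\max}$ whenever $\psi-\varepsilon<|e|<\psi$. Then
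$u=0$ where $e>\psi-\varepsilon$, and $u=u_{\max}$ where
$e<-\psi+\varepsilon$. By Proposition~\ref{prop:struct}\,(i), the derivative
of $|e|-\psi$ is at most $-\mu+\mu/2+\mu/2=0$ almost everywhere on these sets.
Hence $|e|\le\psi-\varepsilon$ throughout. The solution is thus bounded and
stays away from the boundary of the domain of the closed loop, so it is
global.
\end{proof}

\subsection{Large perturbations}

For uniform deposition the initial error need not be small.

\begin{theorem}\label{thm:large}
Let $b\equiv1$, and let {\rm(F1)} hold on a compact interval
$I\subset(T_0,\infty)$ containing the range of $\bar T$. For every
$\varepsilon>0$ there is $\delta>0$ with the following property. If a global
solution has temperatures in $I$, input $u\ge0$, and $\rho(t)\le\delta$ for
almost all large $t$, then
$\limsup_{t\to\infty}\|T(t)-\bar T\|_\infty\le\varepsilon$.
\end{theorem}

\begin{proof}
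\emph{Step 1 (a limit solution).} Suppose the claim fails for some
$\varepsilon$. Then there are solutions $T_n$ as in the statement and times
$t_n\ge n$ such that $\|T_n(t_n)-\bar T\|_\infty>\varepsilon$ and
$\rho\le1/n$ almost everywhere on $[t_n-n,\infty)$. By \eqref{eq:theta} we may
take $t_n$ so large that also $|P-\bar P|\le C/n$ there.

Apply \eqref{eq:eta} on intervals of length one. The terms $\eta_n$ and $N_n$
are uniformly bounded and $\|m_n\|_{\cC^1}\to0$. Since the semigroup is
analytic and compact, a subsequence of $\eta_n(t_n+\cdot)$ converges in
$\cC_0$, locally uniformly on $\R$. The limit $\eta$ solves \eqref{eq:zero} on
$\R$, the function $T:=\bar T+\eta$ has values in $I$, and
$\|\eta(0)\|_\infty\ge\varepsilon$. Integrating \eqref{eq:E} over an arbitrary
time interval and using $u_n\ge0$, we find in the limit
\begin{equation}\label{eq:sign}
\bar P-\av{f(T(t))}\ge0\qquad\text{for all }t\in\R .
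\end{equation}

\emph{Step 2 (gradient structure).} By parabolic regularity, $T$ is a
classical solution of
$\partial_tT=AT+f(T)+\bar P-\av{f(T)}$ with $T'(t,1)=-\bar P$, and its orbit
is relatively compact in $\cC$ and in $H^1$ of the disc. Let $\mathcal F$ be a
primitive of $f$, and put
\[
\mathcal L(T):=\av{\tfrac12\xi(T')^2-\mathcal F(T)}+\bar P\,T(1).
\]
Since $\av{\partial_tT}=0$, we have
$\frac{\mathrm d}{\mathrm dt}\mathcal L(T)=-\|\partial_tT\|_2^2$. So all limit
points of $T(t)$ as $t\to\pm\infty$ are equilibria. They have energy $\bar E$,
temperatures in $I$ and, by \eqref{eq:sign}, a nonnegative input. By
Theorem~\ref{thm:unique} they all equal $\bar T$. Hence $\mathcal L$ is
constant along the orbit and $T\equiv\bar T$, contradicting $\eta(0)\ne0$.
\end{proof}

%=====================================================================
\section{Sharpness of the exponent}\label{sec:sharp}
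%=====================================================================

\begin{theorem}\label{thm:sharp}
Let $T_0=0$ and $f(T)=T^p$ with $p>2$. There is a deposition profile with
$B(\xi)\le\xi$ for which the following statements hold, each for a suitable
value of $c_\tau$.
\begin{enumerate}
\item[(i)] Two different steady states with positive auxiliary power have the
same stored energy.
\item[(ii)] There is a steady state with $\bar u>0$ for which $\cA_b$ has a
positive eigenvalue. Moreover, there are $\varepsilon_0>0$ and initial values
with $E(0)=\bar E$, $\tau_E(0)=\bar\tau$ and arbitrarily small $\rho_0$, each
of which has the following property. For some $t_1,\varepsilon_1>0$ and
nominal disturbances, no input, constrained or not, achieves both
\[
|E(t)-\bar E|\le\varepsilon_1\quad\text{and}\quad
\|T(t)-\bar T\|_\infty\le\varepsilon_0\qquad\text{for all }t\in[0,t_1].
\]
\end{enumerate}
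\end{theorem}

\begin{proof}
\emph{Step 1 (choice of $b$).} Let $\Theta$ solve $-A\Theta=\Theta^p$ with
$\Theta(0)=1$. As long as $\Theta$ is positive, $-\xi\Theta'$ is positive and
increasing, so $\Theta$ has a first zero $\xi_p<\infty$. For $u=0$, the
solution of $-AT=T^p+ub$ with $T(0)=a$ is $T=a\,\Theta(a^{p-1}\xi)$. It is
positive on $[0,1]$ for $0<a<a_*:=\xi_p^{1/(p-1)}$. Here
$\Phi=\partial_aT=(T+(p-1)\xi T')/a$, and \eqref{eq:Z} gives
\[
a\,Z_1(1)=(p-1)\,T(1)-(p-2)\av T .
\]
As $a\to a_*$, the value $T(1)$ tends to zero and $\av T$ has a positive
limit. So $Z_1(1)<0$ for some $a=a_2<a_*$. Fix $b(\xi):=(n+1)\xi^n$, with the
integer $n$ so large that $\av{b,Z_1}<0$ at $(a,u)=(a_2,0)$. Then
$B(\xi)=\xi^{n+1}\le\xi$. As $a\to0$ we have $c\to0$ and $Z_1\to1$ uniformly.
So $\av{b,Z_1}>0$ at $(a_1,0)$ for some $a_1\in(0,a_2)$.

By continuity there are an open interval $I_a\supset[a_1,a_2]$ and $u_*>0$
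with two properties. First, $T>0$ on $[0,1]$ for all
$(a,u)\in D:=I_a\times(0,u_*)$. Second, the two signs persist at $(a_1,u)$ and
$(a_2,u)$ for $u\in(0,u_*)$. Each point of $D$ gives a steady state if we
take $\bar\tau=\cE/\cP$ and $c_\tau=\bar\tau\,\cP^{\alpha_P}$, where
$\cE=\av T$ and $\cP=\av{T^p}+u$.

\emph{Step 2 (assertion (i)).} By \eqref{eq:jac} with $R=1$, the Jacobian
determinant of $(\cE,\cP)$ on $D$ is $\av{b,Z_1}$, which takes both signs. A
continuous injective map on a connected open subset of the plane either
preserves orientation everywhere or reverses it everywhere. Hence two points
of $D$ have the same image. They give two steady states with the same energy
and the same $c_\tau$.

\emph{Step 3 (a positive eigenvalue).} Take the steady state at some
$(a_2,u)\in D$. For real $s$, let $\Phi^s,\Psi^s,Z^s$ be the functions
$\Phi,\Psi,Z_1$ formed with $c-s$ in place of $c$. They depend continuously on
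$s$, and $\av{b,Z^0}<0$. For $s>\max c$ we have $(\Phi^s)'(1)>0$ and
$(s-c-A)Z^s=(\Phi^s)'(1)$, so $Z^s>0$ by the maximum principle. Thus
$\av{b,Z^s}=0$ for some $s>0$.

If $Z^s\ne0$, then $s$ is an eigenvalue of $\cA_b$ by
Proposition~\ref{prop:struct}\,(ii). If $Z^s=0$, then $\Phi^s$ and $\Psi^s$
both lie in $\dom A$. A nontrivial combination of them is orthogonal to $b$,
and $s$ is again an eigenvalue.

\emph{Step 4 (no input helps).} By the principle of linearised instability
\cite[Thm.~5.1.3]{Hen81}, an equilibrium of a smooth semilinear parabolic
equation is unstable if its linearisation has compact resolvent and an
eigenvalue with positive real part. We apply this to \eqref{eq:zero} in
$\cC_0$. There are $\varepsilon_0\in(0,\frac12\min\bar T)$ and solutions
$\eta_*$ with arbitrarily small $\|\eta_*(0)\|_\infty$ whose norm reaches
$2\varepsilon_0$ at a first time $t_1$.

Start \eqref{eq:model} at $(\bar T+\eta_*(0),\bar\tau)$, and suppose that some
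input achieves both bounds in (ii). By \eqref{eq:theta},
$\|m\|_{\cC^1}\le C\varepsilon_1$ for small $\varepsilon_1$. Subtract from
\eqref{eq:eta} the corresponding equation for $\eta_*$. Then \eqref{eq:smooth}
and Gronwall's inequality give $\|\eta-\eta_*\|_\infty\le C\varepsilon_1$ on
$[0,t_1]$, where $C$ depends on $t_1$ but not on the input. Hence
$\|T(t_1)-\bar T\|_\infty\ge2\varepsilon_0-C\varepsilon_1$. For small
$\varepsilon_1$ this exceeds $\varepsilon_0$, a contradiction.
\end{proof}

\begin{remark}
The counterexample heats the outer part of the plasma. It shows that two is
the critical exponent for the class of all deposition profiles satisfying
(P). An individual profile may tolerate a larger exponent. By contrast, we do
not claim that (F2) or the constant $25$ is needed. They enter only through
Lemmas~\ref{lem:env} and \ref{lem:osc}, and we do not know whether
Theorem~\ref{thm:main} holds without them.
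\end{remark}

%=====================================================================
\section{Conclusions}
%=====================================================================

In the radial model \eqref{eq:model}, the growth exponent of the self-heating
decides whether the stored energy can be relied on as the controlled
variable. Up to the exponent two, the energy identifies the steady state
(Theorem~\ref{thm:unique}). Under (F2) and (P), or for uniform deposition, its
regulation also holds the profile locally (Theorem~\ref{thm:main}). Above two,
both statements fail for some deposition profiles (Theorem~\ref{thm:sharp}).
The quadratic D--T law lies at the threshold and is covered, also with
bremsstrahlung as long as the net self-heating is positive throughout the
plasma.

The constants in Theorem~\ref{thm:main} depend on the plant and have not been
computed. Large perturbations under nonuniform deposition, a diffusivity that
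depends on radius or temperature, and the coupling to the density and ash
dynamics of \cite{Ber26} remain open.

\end{document}
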